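# Averaging Conditional Densities in Quantile Regression: Minimax Rates Below Smoothness One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference in quantile regression often requires an average, over the covariates, of the conditional densities of the response. We ask when such an average can be estimated as accurately as if the densities were known. The average studied is the counterfactual density of the response at a point. Conditional quantiles are linear over an interval of levels, the derivative of the coefficient curve is Hölder of order $s\le1$, and one slope is bounded away from zero. The covariates have bounded densities on a cube, and the design density is also bounded below. In every fixed dimension, uniformly root-$n$ estimation is possible when $s=1$ and impossible when $s<1$, although the coefficient curve is always root-$n$ estimable. With one covariate and two samples of size $n$, the minimax rate is exactly $n^{-3s/(4s+2)}$ for $1/4\le s\le1$ and $n^{-5s/(4s+4)}$ for $s\le1/4$. With one covariate whose counterfactual density is known and Hölder of order $t$, the minimax exponent is $\min\{1/2,\,3(s+t)/(4s+2)\}$. The lower bounds hide an oscillation of the density along quantile lines whose slopes follow an unpredictable path.

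*Keywords:* Regression quantile, conditional density estimation, counterfactual density, minimax rate, unpredictable path.

## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be iid, where $X_i=(1,W_i^\top)^\top$ and $W_i\in[0,1]^k$. Write $x=(1,w^\top)^\top$, and let $F(\cdot\mid x)$ and $f(\cdot\mid x)$ be the conditional distribution function and density of the response. Suppose that
$$F^{-1}(u\mid x)=x^\top\beta(u),\qquad u\in\mathcal A=[a_1,a_2]. \tag{1}$$
Then $f(x^\top\beta(u)\mid x)=1/x^\top\beta'(u)$. The regression quantiles of Koenker and Bassett (1978) estimate the curve $\beta$ at rate $n^{-1/2}$. The densities depend on its derivative and are harder to estimate.

Applications seldom need the individual densities. They need averages of them over the covariates, and one may hope that averaging restores the root-$n$ rate. This is the idea pursued by Escanciano and Goh (2019). They estimate the densities by smoothing the fitted quantile process, with the aim of making inference behave as though the true densities had been used. Their main example is the matrix $G_0(\alpha)=E[f(X^\top\beta(\alpha)\mid X)XX^\top]$ in the variance of a regression quantile. They also propose their estimator for the decomposition of Machado and Mata (2005), which involves the counterfactual density
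$$\theta=\int f(y\mid x)\,q(w)\,dw. \tag{2}$$
Here $q$ is the covariate density of another population or period. When $q$ is the design density, $\theta$ is the marginal density of $Y$ at $y$.

The two averages are of different kinds. Every density in $G_0(\alpha)$ is evaluated at the same quantile level, so averaging gains nothing (see Remark 1). In (2) the level $F(y\mid x)$ moves with $x$, and errors made at different levels can cancel.

Such cancellation is well known. It gives root-$n$ estimators of convolution densities (Frees 1994) and of response densities in regressions with independent errors (Escanciano and Jacho-Chávez 2012; Schick and Wefelmeyer 2013). For the related unconditional quantile partial effect, Alejo et al. (2025) obtained a nonparametric rate under (1), and Kato and Sasaki (2026) obtained root-$n$ normal estimates under smoothness conditions. Counterfactual distribution functions, which involve no derivative, are treated by Chernozhukov, Fernández-Val and Melly (2013).

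This paper determines how much smoothness the cancellation requires, and what can be achieved with less. Since (2) is the integral of a product of two functions, the classical theory of quadratic functionals suggests an answer (Bickel and Ritov 1988; Robins et al. 2009). If $\beta'$ and $q$ have smoothness $s$ and $t$, one expects the root-$n$ rate when $s+t\ge1/2$, and at every smoothness when $q$ is known.

Both expectations are wrong. When $q$ is merely bounded, root-$n$ estimation requires $s\ge1$, even if $q$ is known. We find the exact rate below this threshold, for all $s$ when there is one covariate and for $s$ near one in any dimension. For one covariate and a known $q$ of smoothness $t$, the exponent $1/2$ is reached exactly when $s+3t\ge1$. To our knowledge these thresholds and rates are new. The loss is caused by the unknown slopes of the quantile lines, a nuisance parameter that is estimable at the parametric rate in the supremum norm.

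The lower bound uses the low-predictability paths of Benjamini, Pemantle and Peres (1998) and Häggström and Mossel (1998). Arias-Castro et al. (2008) used such paths as priors for detecting a trail in a graph. We take that idea from them, and let the path be the slope coefficient as a function of the quantile level.

Section 2 constructs the estimator. Section 3 gives the minimax rates, and Section 4 treats smooth $q$. The assumptions are stated in Appendix A, and the proofs are in Appendices B and C.

## 2 The New Estimator

By shifting the response we take $y=0$. Let $p$ be the design density. Information on $q$ comes from an independent sample of size $N\ge n$, with empirical law $Q_N$. We allow $N=\infty$, meaning that $q$ is known and $Q_\infty(dw)=q(w)\,dw$. If the conditional densities were known, the infeasible estimator $\int f(0\mid x)\,Q_N(dw)$ would have error $O_p(n^{-1/2})$.

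**Remark 1.** No estimator of $G_0(\alpha)$ converges faster than $n^{-s/(2s+1)}$ uniformly over a Hölder ball of order $s$ for $\beta'$. This follows from the usual two-point argument, given at the end of Appendix C. Hence the nearly root-$n$ accuracy that Escanciano and Goh (2019) report for this matrix cannot hold uniformly.

Put $V(w)=F(0\mid x)$. Let $b(w)$ be the vector of slopes in $\beta(V(w))$, and let $v(w)=\beta'(V(w))$. The quantile hyperplane through $(w,0)$ has height $b(w)^\top(W_i-w)$ at $W_i$. The conditional density at that point is $1/X_i^\top v(w)$, so all observations near this hyperplane are informative about $f(0\mid x)=1/x^\top v(w)$.

The slopes are known only to within $n^{-1/2}$. At distance $\tau$ from $w$, the fitted hyperplane is therefore displaced by $\tau n^{-1/2}$. To resolve the density at a scale $\lambda\le n^{-1/2}$, we follow the fitted hyperplane only for a distance
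$$\tau=\lambda\sqrt n .$$

Split the sample into halves. From the first, compute the regression quantiles $\hat\beta(u)$ on the subinterval $\mathcal A'=[a_1',a_2']$ specified in Appendix A, and set
$$\hat V(w)=a_1'+\int_{\mathcal A'}1\{x^\top\hat\beta(u)\le0\}\,du,\qquad \hat v(w)=n^{1/4}\big\{\hat\beta(\hat V(w)+n^{-1/4})-\hat\beta(\hat V(w))\big\}.$$
The second quantity is a difference quotient as in Hendricks and Koenker (1992). Let $\hat b(w)$ be the vector of slopes in $\hat\beta(\hat V(w))$.

For $i$ in the second half, put $e_i(w)=Y_i-\hat b(w)^\top(W_i-w)$. Let $\ell_i(w)$ be the local linear regression weights at $w$ with bandwidth $\tau$. Let $K$ be a $C^\infty$ probability density supported on $[-1,1]$, and write $K_\lambda=\lambda^{-1}K(\cdot/\lambda)$. Define
$$\hat f(w)=\sum_i\ell_i(w)\left(\frac{X_i^\top\hat v(w)}{x^\top\hat v(w)}\right)^{2}K_\lambda(e_i(w)),\qquad \hat\theta=\int\hat f\,dQ_N . \tag{3}$$
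Thus $\hat f$ is a localized and reweighted version of the kernel estimator of Powell (1991). We set $\hat\theta=0$ if any ingredient is undefined.

**Theorem 1.** *Let Assumptions 1–4 hold with $t=0$. Let $\lambda\le n^{-1/2}$, and suppose that $n\tau^k\ge n^c$ for some $c>0$. Then, uniformly over the model,*
$$\hat\theta-\theta=O_p\Big(\lambda^s+(n\tau)^{-1/2}+(nN\tau^k\lambda)^{-1/2}\Big). \tag{4}$$
*The bound holds with $N=n$ for the marginal density, if $Q_N$ is replaced by the empirical law of the first-half covariates. If $p$ is known and the weights are formed with the expected Gram matrix, the condition on $n\tau^k$ is unnecessary.*

The first term in (4) is bias. The second arises because only about $n\tau$ observations have a response close enough to zero to be used. The third is the cost of sampling from $q$.

## 3 Minimax Rates and the Limits of Adaptation

Let $\mathcal P(s,t)$ be the model defined by Assumptions 1–4. Its minimax error is
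$$R_n(s,t)=\inf\Big\{r>0:\ \inf_{\tilde\theta}\ \sup_{\mathcal P(s,t)}\Pr(|\tilde\theta-\theta|>r)\le\tfrac14\Big\},$$
where $\tilde\theta$ ranges over all estimators. Define
$$\lambda_n=\max\Big\{n^{-3/(4s+2)},\ (n^{3/2}N)^{-1/(2s+2t+2)}\Big\},\qquad r_n(s,t)=n^{-1/2}+\lambda_n^{s+t}. \tag{5}$$
The following is the main result.

**Theorem 2.** *Let $0<s\le1$ and $n\le N\le\infty$. For every $k$, we have $R_n(s,0)\gtrsim r_n(s,0)$, even if $p$ is known. Moreover,*
$$R_n(s,0)\asymp n^{-3s/(4s+2)}+(n^{3/2}N)^{-s/(2s+2)}$$
*in each of the following cases:*

1. *$k=1$;*
2. *$s\ge(2k-1)/(2k+2)$;*
3. *$p$ and $q$ are known.*

*In each case the estimator (3) with $\lambda=\lambda_n$ attains the rate.*

**Corollary 1.** *Let $t=0$ and $0<s\le1$, and let $k$ be arbitrary. The following statements hold for both the counterfactual density and the marginal density of $Y$.*

1. *A uniformly root-$n$ consistent estimator exists if and only if $s=1$.*
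2. *The minimax rate is $n^{-3s/(4s+2)}$ whenever $s\ge(2k-1)/(2k+2)$.*
3. *If $s<1$, no confidence interval has both uniform asymptotic coverage above $3/4$ and length uniformly $O_p(n^{-1/2})$.*

Table 1 compares the exponent in Theorem 2 with two classical ones.

**Table 1.** Exponents of the rates for $k=1$, $N=n$ and $t=0$.

| $s$ | 1/8 | 1/4 | 1/2 | 3/4 | 1 |
|---|---|---|---|---|---|
| Density at a point, $s/(2s+1)$ | 1/10 | 1/6 | 1/4 | 3/10 | 1/3 |
| Theorem 2 | 5/36 | 1/4 | 3/8 | 9/20 | 1/2 |
| Integral of a product, $\min\{1/2,2s/(2s+1)\}$ | 1/5 | 1/3 | 1/2 | 1/2 | 1/2 |

To see that the slopes are responsible, let $k=1$ and let $q$ be known. The substitution $u=V(w)$ gives
$$\theta=\int_{V([0,1])}\frac{q(V^{-1}(u))}{|\beta_2(u)|}\,du,$$
where $\beta_2$ is the slope. If the family of quantile lines were known, each observation would reveal the slope of its own line and the point where that line crosses zero. Then $\theta$ would be the mean of a bounded observable variable, whatever the value of $s$.

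The intuition for the lower bound is as follows. Let $q$ oscillate at wavelength $\lambda$. Add to $f$ a matching oscillation of amplitude $\lambda^s$, carried along the quantile lines. This changes $\theta$ by about $\lambda^s$. Within its margin of error, each line can point in $M=n^{-1/2}/\lambda$ directions that give nearly orthogonal patterns.

The direction may also change with the quantile level. If it does so unpredictably, two independent choices agree on only a fraction $1/M$ of the levels, and $M$ times this fraction has an exponential moment. The oscillation then stays hidden while $n\lambda^{2s}\lesssim M$, which gives $\lambda=n^{-3/(4s+2)}$.

## 4 Smooth Covariate Densities

The obstruction persists when $q$ has some smoothness.

**Theorem 3.** *Let $0<s\le1$, $0\le t<1$ and $n\le N\le\infty$.*

1. *If $t\le s$ or $N=\infty$, then $R_n(s,t)\gtrsim r_n(s,t)$ for every $k$.*
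2. *If $k=1$, then $R_n(s,t)\lesssim n^\eta r_n(s,t)$ for every $\eta>0$.*

For one covariate and known $q$, the minimax exponent is therefore $\min\{1/2,3(s+t)/(4s+2)\}$. For one covariate with $N=n$ and $t\le s$, it is
$$\min\left\{\frac12,\ \frac{3(s+t)}{4s+2},\ \frac{5(s+t)}{4(s+t)+4}\right\}.$$
This equals $1/2$ exactly when $s+3t\ge1$ and $s+t\ge2/3$. When $s=t$ the threshold is $1/3$, in place of the classical $1/4$.

Theorem 3 identifies the exponent but leaves a possible subpolynomial factor. We have not determined the rate when $q$ is sampled, $t>s$ and $s+t<2/3$. Nor have we determined it for $k\ge2$ outside the cases of Theorem 2.

## Appendix A: Assumptions

Fix $k\ge1$, $\mathcal A\subset(0,1)$, $s\in(0,1]$, $t\in[0,1)$ and a constant $B$. For the lower bounds, $B$ is sufficiently large in terms of the other fixed quantities.

**Assumption 1.** $W$ has a density $p$ on $[0,1]^k$ with $1/B\le p\le B$.

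**Assumption 2.** Model (1) holds for all $w\in[0,1]^k$. On $\mathcal A$, we have $|\beta|\le B$, $|\beta'|\le B$, $x^\top\beta'\ge1/B$ and $|\beta'(u)-\beta'(u')|\le B|u-u'|^s$.

**Assumption 3.** $V(w)\in[a_1+1/B,\,a_2-1/B]$ for all $w\in[0,1]^k$. The coefficient $\beta_2$ of the first covariate satisfies $|\beta_2|\ge1/B$ on $\mathcal A$.

**Assumption 4.** The density $q$ vanishes outside $[0,1]^k$. On $\mathbb R^k$ it satisfies $q\le B$ and $|q(w)-q(w')|\le B|w-w'|^t$. For $t=0$, the last condition follows from $q\le B$.

We take $\mathcal A'=[a_1+1/(2B),\,a_2-1/(2B)]$ and write $\varepsilon=n^{-1/2}$. Constants do not depend on $n$, $N$ or the law in the model, and $n$ is large. We represent $Y_i=F^{-1}(U_i\mid X_i)$, with $U_i$ uniform and independent of $X_i$.

On the range covered by (1), implicit differentiation gives
$$f(z\mid x)=\frac1{x^\top\beta'(F(z\mid x))},\qquad \partial_{w_1}F(z\mid x)=-\beta_2(F(z\mid x))\,f(z\mid x). \tag{A.1}$$
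Hence $f$ is Hölder of order $s$ in $(z,w)$, and $V$ and $b$ are Lipschitz. Also, $V$ is monotone in $w_1$ with $|\partial_{w_1}V|\gtrsim1$.

## Appendix B: Upper Bounds

### B.1 Preliminary estimates

We allow local polynomial weights of any fixed degree $m\ge1$. They are formed with a nonnegative Lipschitz kernel that is supported in the unit ball and positive near zero.

**Lemma 1.** *For every $\zeta>0$, the following hold with probability at least $1-\zeta$, uniformly in $w\in[0,1]^k$ and with constants depending on $\zeta$. First,*
$$|\hat b(w)-b(w)|\lesssim\varepsilon,\qquad |\hat v(w)-v(w)|\lesssim n^{-s/4}. \tag{B.1}$$
*Second, consider any $O(\log n)$ given bandwidths $\tau\le1$ with $n\tau^k\ge n^c$. For each, at most $O(n\tau^k)$ covariates lie within $\tau$ of $w$,*
$$|\ell_i(w)|\lesssim(n\tau^k)^{-1}1\{|W_i-w|\le\tau\},$$
*and $\ell_i$ has Lipschitz constant $O((n\tau^{k+1})^{-1})$. For smooth $g$,*
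$$\Big|\sum_i\ell_i(w)g(W_i)-g(w)\Big|\lesssim\tau^{m+1}\sup|D^{m+1}g|, \tag{B.2}$$
*where the supremum is over the points of the cube within $\tau$ of $w$.*

*Proof.* Let $S(\beta,u)$ be the first-half average of $X_i(1\{Y_i\le X_i^\top\beta\}-u)$. It is a subgradient of the convex quantile-regression criterion. The coordinates of the summands form bounded classes of VC type. Thus $\sup|S-ES|=O_p(\varepsilon)$ uniformly over the model (van der Vaart and Wellner 1996, Theorem 2.14.1).

Assumptions 1 and 2 give $h^\top ES(\beta(u)+h,u)\gtrsim|h|^2$ for $u\in\mathcal A'$ and small $h$. So, with high probability, $h^\top S(\beta(u)+h,u)>0$ whenever $|h|=C\varepsilon$, for $C$ large. Convexity gives $\sup_{\mathcal A'}|\hat\beta-\beta|\le C\varepsilon$. It follows that $|\hat V-V|\lesssim\varepsilon$, and then (B.1) holds.

The normalized local Gram matrices have expectations whose eigenvalues are bounded above and below, by Assumption 1. Bernstein's inequality on a polynomially fine grid, together with the Lipschitz property of the kernel, shows that they are uniformly close to their expectations. It also gives the bound on the number of neighbors. The bounds on $\ell_i$ follow from the least-squares formula. Finally, (B.2) follows from Taylor's theorem, because the weights reproduce polynomials of degree $m$. ∎

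In the rest of this appendix we work on the event of Lemma 1.

### B.2 Proof of Theorem 1

Condition on the first half, on all covariates and on $Q_N$. If $|W_i-w|\le\tau$, then
$$\hat b(w)^\top(W_i-w)=X_i^\top\beta(V(w))+O(\varepsilon\tau),\qquad\varepsilon\tau=\lambda. \tag{B.3}$$
Therefore $EK_\lambda(e_i(w))=1/X_i^\top v(w)+O(\lambda^s)$. Suppressing $w$, we have the identity
$$\frac{(X^\top\hat v)^2}{X^\top v}=X^\top(2\hat v-v)+\frac{\{X^\top(\hat v-v)\}^2}{X^\top v}.$$
By (B.1), this function of $W$ has second derivatives of order $n^{-s/2}$. Applying (B.2) gives
$$E\hat f(w)=f(0\mid x)+O(\lambda^s+\tau^2n^{-s/2})=f(0\mid x)+O(\lambda^s),$$
since $\lambda^s=\tau^sn^{-s/2}$. Also $\int f(0\mid x)\,dQ_N-\theta=O_p(\varepsilon)$.

Write $\hat\theta=\sum_iT_i$, where $T_i$ is the contribution of observation $i$. These terms are conditionally independent. By (B.3), $K_\lambda(e_i(w))$ vanishes unless $|U_i-V(w)|\le C\lambda$. Hence
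$$|T_i|\lesssim(n\tau^k\lambda)^{-1}\,Q_N\{w:|w-W_i|\le\tau,\ |V(w)-U_i|\le C\lambda\}.$$
Square this, integrate over $U_i$ and sum over $i$. Each $w$ has $O(n\tau^k)$ neighbors, so
$$\sum_iET_i^2\lesssim\frac{(Q_N\otimes Q_N)\{|w-w'|\le2\tau,\ |V(w)-V(w')|\le2C\lambda\}}{n\tau^k\lambda}.$$
The numerator has expectation $O(N^{-1}+\tau^{k-1}\lambda)$, because $q$ is bounded and $V$ is monotone in $w_1$ with derivative bounded away from zero. This proves (4).

The argument did not use independence of $Q_N$ and the first half. It therefore covers the marginal density.

If $p$ is known, use the expected Gram matrix and do not condition on the second-half covariates. The bound on $|\ell_i|$ then holds for every $\tau\le1$. The neighbor count and (B.2) hold in expectation, which is all that the two calculations need. ∎

### B.3 Upper bounds in Theorem 2 and Corollary 1

Take $\lambda=\lambda_n$, which is at most $\varepsilon$. By (5), $(n\tau)^{-1}=n^{-3/2}\lambda^{-1}\le\lambda^{2s}$. This settles case 3.

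If $k=1$, then $n\tau\ge n^{3s/(2s+1)}$ and $(nN\tau\lambda)^{-1}=(n^{3/2}N\lambda^2)^{-1}\le\lambda^{2s}$. This settles case 1.

In case 2 we have $\tau^k\ge n^{-k(1-s)/(2s+1)}\ge n^{-1/2}$. Thus $N\tau^{k-1}\lambda\ge1$, and the last term in (4) is no larger than the second. The same calculation applies to the marginal density. ∎

### B.4 Proof of Theorem 3(2)

We may assume that $s+t<1$. Otherwise $r_n\asymp\varepsilon$. In that case either $s=1$ and Theorem 2 applies, or we can lower $t$ to just below $1-s$ without changing the order of $r_n$.

Fix a small $\eta>0$ and a degree $m\ge1/\eta$. Replace $\hat b$ by its linear interpolant on a grid of mesh comparable to $\varepsilon$, extended as a constant beyond each end of $[0,1]$. It still satisfies (B.1), and it now has Lipschitz constant $O(1)$.

Put $h_j=2^{-j}\varepsilon$ and $\tau_j=2^{-j}n^{-\eta}$ for $0\le j\le J$, where $h_J\asymp\lambda_n$. For small $\eta$, Lemma 1 applies to every $\tau_j$. Let $\ell_{ij}$ be the corresponding weights. Put $L_0=K_{h_0}$ and $L_j=K_{h_j}-K_{h_{j-1}}$ for $j\ge1$, and define
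$$\tilde\theta=\sum_{j=0}^J\sum_iT_{ij},\qquad T_{ij}=\int\ell_{ij}(w)L_j(e_i(w))\,Q_N(dw).$$

*Conditional mean.* Conditioning as before, we have $EL_j(e_i(w))=g(W_i)$, where
$$g(W)=\int L_j\big(x^\top\beta(u)+\{\beta_2(u)-\hat b(w)\}(W-w)\big)\,du .$$
For $|W-w|\le\tau_j$, the integrand vanishes unless $|u-V(w)|\lesssim h_j$. On that set $|\beta_2(u)-\hat b(w)|\lesssim\varepsilon$. Hence $|g^{(m+1)}|\lesssim(\varepsilon/h_j)^{m+1}$, and the error in (B.2) is $O(n^{-\eta(m+1)})=O(1/n)$.

Since $g(w)=\int L_j(z)f(z\mid x)\,dz$, the sum over $j$ telescopes. With $\theta(z)=\int f(z\mid x)q(w)\,dw$, the conditional mean of $\tilde\theta$ is
$$\int K_{h_J}(z)\,\theta(z)\,dz+O_p(\varepsilon).$$

*Smoothing bias.* Put $h=h_J$ and $q_h=q*K_h$, and let $|z|\le h$. Extend $F$ and $f$ by (1) and (A.1) to a neighborhood of $[0,1]$. The part of $\theta(z)-\theta(0)$ due to $q-q_h$ is $O(h^{t+s})$.

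For the other part, choose $\Psi$ with $\Psi'=1/\beta_2$. By (A.1), $\int q_hf\,dw=\int q_h'\Psi(F)\,dw$. The derivative of this in $z$ is $\int q_h'G\,dw$, where $G$ is $f/\beta_2(F)$ multiplied by a smooth cutoff. The function $G$ is Hölder of order $s$.

The second differences of $q*G(-\cdot)$ are convolutions of first differences. This function is therefore Hölder of order $s+t<1$. Since $\int K_h'=0$, it follows that $\int q_h'G\,dw=O(h^{s+t-1})$. Thus $|\theta(z)-\theta(0)|\lesssim\lambda_n^{s+t}$.

*Variance.* We now also average over $Q_N$, which is independent of the other data. Let $\bar T_{ij}$ be $T_{ij}$ with $q(w)\,dw$ in place of $Q_N$. Then
$$\sum_iET_{ij}^2\le\sum_iE\bar T_{ij}^2+O\big((nN\tau_jh_j)^{-1}\big).$$

On $|w-W_i|\le2\tau_j$, the function $e_i(w)$ has derivative $\hat b(W_i)+O(\tau_j)$, which is bounded away from zero. The variable $\bar T_{ij}$ vanishes unless $|Y_i|\lesssim\tau_j$, an event of probability $O(\tau_j)$. If it does not vanish, the integral can be restricted to an interval of length $O(h_j)$, over which $e_i$ traverses the whole support of $L_j$. This gives $|\bar T_{i0}|\lesssim(n\tau_0)^{-1}$.

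For $j\ge1$ we have $\int L_j=0$, so the integral of $L_j(e_i(w))$ over that interval is $O(\tau_j)$. The oscillation of $q\ell_{ij}$ on the interval is $O((h_j^t+h_j/\tau_j)/(n\tau_j))$. Consequently
$$\sum_iE\bar T_{i0}^2\lesssim n^{\eta-1},\qquad \sum_iE\bar T_{ij}^2\lesssim\frac{h_j^{2t}+h_j^2/\tau_j^2+\tau_j^2}{n\tau_j}\quad(j\ge1).$$

Now use $\tau_j=n^{1/2-\eta}h_j$, $n\tau_j\ge1$, $\lambda_n\lesssim h_j\le\varepsilon$ and (5). For each $j$ these give $\sum_iET_{ij}^2\lesssim n^{2\eta}r_n^2$. There are $O(\log n)$ values of $j$, and $\eta$ is arbitrary. ∎

## Appendix C: Lower Bounds

We prove Theorem 3(1) with $p$ known. This contains the lower bound in Theorem 2. We treat the marginal density at the same time, taking $t=0$ and $N=\infty$ in that case.

Let $\mathcal J$ be the middle third of $\mathcal A$, and let $\mathcal I$ be the middle third of $\mathcal J$. Let $Z$ be the image of the first covariate under the increasing affine map from $[0,1]$ onto $\mathcal J$. Put $R=Y+Z$. The *null law* makes $R$ uniform on $[0,1]$ and independent of the covariates, so that $\theta=1$.

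In the counterfactual problem, $p$ is uniform, and $q_0$ is a fixed smooth product density on the cube. We take it to vanish on the boundary and its first factor to be a positive constant on $\{z\in\mathcal I\}$. In the marginal problem, $q_0$ is uniform. Throughout, $\kappa>0$ is a small constant, and implicit constants do not depend on it.

First give $R$ the density $1+\kappa\varepsilon\phi_*$, where $\phi_*$ is smooth, integrates to zero and equals one on $\mathcal J$. Take $q=q_0$. Then $\theta=1+\kappa\varepsilon$, and the sample has $\chi^2$-divergence $O(\kappa^2)$ from the null. Hence $R_n\gtrsim\varepsilon$.

We may therefore assume that $s+t<1$ and that $\lambda^{s+t}\ge C\varepsilon$ for a large $C$, where $\lambda=\lambda_n$. Set
$$a=\kappa\lambda^s,\qquad M=\varepsilon/\lambda,\qquad\varrho=\min\{1,N\lambda^{1+2t}\}.$$
Then $M\to\infty$ and $M\le n^{1-s}$. We also have
$$na^2\varrho\le\kappa^2M,\qquad na^2\lambda\le\varrho,\qquad na^2\lambda\to0. \tag{C.1}$$
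The first inequality follows by considering each term of the maximum in (5). If $N=\infty$, the other two hold because $n\lambda^{2s+1}=\varepsilon$. If $t\le s$, they hold because $n\lambda^{2s}\le N\lambda^{2t}$ and $n\lambda^{2s+1}\le n^{-1/4}$.

### Step 1: The alternatives

Let $\phi\ne0$ be the second derivative of a $C^\infty$ function supported in $[0,1]$, with $|\phi|\le1/2$. For each cell $[l\lambda,(l+1)\lambda]\subset\mathcal I$, put $\phi_l(\omega)=\phi(\omega/\lambda-l)$. With independent symmetric signs $\sigma_l$, define
$$\phi_\sigma=\sum_l\sigma_l\phi_l,\qquad q_\sigma(w)=q_0(w)\{1+\lambda^t\phi_\sigma(z)\}.$$
This is a density satisfying Assumption 4. We use $q=q_\sigma$ under both hypotheses. In the marginal problem we also take $p=q_\sigma$.

Next we construct the slope path. Put $H=1-s/8$, and choose $J$ with $2^J\asymp M$. Let $\psi$ be a $C^\infty$ function that equals one on $[0,1]$ and is supported in $[-1,2]$. Define
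$$\gamma=\sum_{j=j_0}^J\gamma_j,\qquad\gamma_j(\omega)=\kappa\varepsilon\,2^{-jH}\sum_l\xi_{jl}\,\psi(2^j\omega-l).$$
The inner sum is over those $l$ for which $[l2^{-j},(l+1)2^{-j}]$ meets $\mathcal I$. The constant $j_0$ is large enough that $\gamma$ is supported in $\mathcal J$. The $\xi_{jl}$ are iid uniform on $[-1,1]$ and independent of the signs.

For $i\le2$ we have $|\gamma_j^{(i)}|\lesssim\kappa\varepsilon2^{j(i-H)}$. With $\delta=\varepsilon n^{s/8}$, this gives
$$|\gamma|\lesssim\kappa\varepsilon,\qquad|\gamma'|\lesssim\delta,\qquad|\gamma''|\lesssim\delta M\le1/\varepsilon. \tag{C.2}$$
The Hölder seminorm of $\gamma'$ of order $s$ is $O(\varepsilon M^{9s/8})=o(1)$.

Under the alternative, let $\Omega$ have density $1+a\phi_\sigma$ on $[0,1]$, independently of the covariates, and set
$$R=\Omega+\gamma(\Omega)(Z-\Omega). \tag{C.3}$$
For each $z\in[0,1]$, the map $\omega\mapsto\omega+\gamma(\omega)(z-\omega)$ is an increasing diffeomorphism of $[0,1]$ with derivative $1+O(\delta)$. The conditional quantiles of $Y$ are therefore
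$$\omega_u\{1-\gamma(\omega_u)\}+\{\gamma(\omega_u)-1\}z,$$
where $\omega_u$ is the $u$-quantile of $\Omega$. They are linear in the covariates. Both $a\phi_\sigma$ and $\gamma'$ have bounded Hölder norm of order $s$, so Assumptions 1–3 hold.

We have $Y=0$ exactly when $\Omega=Z$. Thus $f(0\mid x)=\{1+a\phi_\sigma(z)\}/\{1-\gamma(z)\}$, and
$$\theta=1+a\lambda^t\int q_0\phi_\sigma^2\,dw+O(\kappa\varepsilon)\ge1+c\kappa\lambda^{s+t}. \tag{C.4}$$
It remains to show that the null and alternative mixtures are close.

### Step 2: An auxiliary experiment

Let $\pi$ be a $C^\infty$ density supported in $(0,1)$ and positive on $\mathcal J$. Give the statistician $n'=\lceil Cn\rceil$ observations of $(Z,R)$ with $Z\sim\pi$, together with side information $\mathcal T$. If $N=\infty$, then $\mathcal T$ is the vector of signs. Otherwise $\mathcal T$ is a Poisson process of intensity $2Nq_\sigma$.

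The original data can be generated from these, except on an event of probability $o(1)$. Use rejection sampling on $Z$, append independent uniform covariates, and select $N$ Poisson points at random if $N<\infty$. In the marginal problem, the rejection step uses the revealed signs. So it suffices to study the auxiliary experiment.

The law of $\mathcal T$ is the same under both hypotheses. Given $\mathcal T$, draw $(\sigma,\gamma)$ and $(\tilde\sigma,\tilde\gamma)$ independently from their conditional law. The two paths are independent of each other and of the signs. The pairs $(\sigma_l,\tilde\sigma_l)$ are independent over $l$, each coordinate is symmetric, and
$$0\le E\sigma_l\tilde\sigma_l=E\{E(\sigma_l\mid\mathcal T)\}^2\lesssim\varrho. \tag{C.5}$$
Indeed, for finite $N$ this expectation is at most the squared Hellinger distance between the two possible Poisson laws on cell $l$. That distance is $O(N\lambda^{1+2t})$.

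Let $\omega(r,z)$ be the inverse of the map in (C.3). The alternative density of $R$ given $Z$ is
$$g=1+A+a\sum_l\sigma_lS_l,\qquad A=\partial_r\omega-1,\qquad S_l=\phi_l(\omega)\,\partial_r\omega .$$
Tildes will denote the same objects for the second draw. With the inner product of $L^2(dr\,\pi(z)dz)$, the divergence between the mixtures satisfies
$$1+\chi^2=E\{1+\langle g-1,\tilde g-1\rangle\}^{n'}\le E\exp\{n'\langle g-1,\tilde g-1\rangle\}. \tag{C.6}$$

The cross terms in this inner product are negligible. We can write $\sum_l\sigma_lS_l=\partial_r\{\Phi_\sigma(\omega)\}$, where the primitive $\Phi_\sigma$ of $\phi_\sigma$ is $O(\lambda)$ and vanishes at $0$ and $1$. Also $|\partial_r\tilde A|\lesssim\delta M$. Integration by parts gives
$$na\Big|\Big\langle\sum_l\sigma_lS_l,\tilde A\Big\rangle\Big|\lesssim na\lambda\delta M=an^{s/8}\to0, \tag{C.7}$$
since $a\le n^{-s/2}$. The other cross term is bounded in the same way.

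### Step 3: The slope path is hidden

Put $D_j(\omega,z)=\partial_\omega\{\gamma_j(\omega)(z-\omega)\}$. Then
$$A=-\sum_jD_j(\omega(r,z),z)+O(\delta^2).$$
Let $\omega_{j-1}(r,z)$ be the inverse map formed with $\sum_{i<j}\gamma_i$ in place of $\gamma$. We have $|\omega-\omega_{j-1}|\lesssim\varepsilon2^{-jH}$ and $|\partial_\omega D_j|\lesssim\varepsilon2^{j(2-H)}$.

Define $A_j(r,z)=D_j(\omega_{j-1}(r,z),z)$. Since $\sum_j\varepsilon^22^{2j(1-H)}\lesssim\delta^2$, we get $A=-\sum_jA_j+O(\delta^2)$. Hence
$$n\langle A,\tilde A\rangle=n\sum_{i,j}\langle A_i,\tilde A_j\rangle+O(n\delta^3),\qquad n\delta^3\le n^{-1/8}.$$

Reveal the coefficients level by level, alternating between $\xi$ and $\tilde\xi$. The function $A_j$ is linear in the level-$j$ coefficients and otherwise depends only on earlier levels. The partial double sums therefore form a martingale.

At level $j$, each increment is a linear form in $O(2^j)$ new independent uniform variables. Each variable multiplies a function of size $O(\kappa\varepsilon2^{j(1-H)})$, supported on an $r$-interval of length $O(2^{-j})$. This function is paired with a partial sum of size $O(\kappa\varepsilon2^{j(1-H)})$. The coefficients of the linear form are thus predictable and of order $\kappa^22^{j(1-2H)}$.

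Their squares sum to $O(\kappa^4\sum_j2^{j(3-4H)})=O(\kappa^4)$, because $H>3/4$. Applying Hoeffding's lemma successively gives
$$E\exp\{2n'\langle A,\tilde A\rangle\}\le\exp\{C\kappa^4+o(1)\}. \tag{C.8}$$

### Step 4: Patterns with different slopes are nearly orthogonal

Let $\Delta(\omega)=|\gamma(\omega)-\tilde\gamma(\omega)|$. We claim that
$$\sum_{l'}|\langle S_l,\tilde S_{l'}\rangle|\lesssim\int_{l\lambda}^{(l+1)\lambda}\min\{1,\lambda^2/\Delta(\omega)^2\}\,d\omega. \tag{C.9}$$

Changing variables from $r$ to $\omega$ gives $\langle S_l,\tilde S_{l'}\rangle=\int\phi_l(\omega)I_{l'}(\omega)\,d\omega$, where
$$I_{l'}(\omega)=\int\phi_{l'}(\tilde\omega)\,\partial_r\tilde\omega\;\pi(z)\,dz.$$
Here $\tilde\omega$ and its derivative are evaluated at $r=\omega+\gamma(\omega)(z-\omega)$. The cells are disjoint, so $\sum_{l'}|I_{l'}|\lesssim1$.

Now fix $\omega$ with $\Delta=\Delta(\omega)\ge\lambda$, and put $d(u)=\gamma(\omega)-\tilde\gamma(u)$. As $z$ varies,
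$$(\tilde\omega-\omega)\{1-\tilde\gamma(\tilde\omega)\}=d(\tilde\omega)(z-\omega),\qquad\frac{d\tilde\omega}{dz}=d(\tilde\omega)\,\partial_r\tilde\omega .$$
By (C.2), $|\tilde\omega-\omega|\le2\Delta$ for $z\in[0,1]$. Also $|d(u)|=\Delta\{1+O(\delta)\}$ for $|u-\omega|\le3\Delta$. Substituting $u=\tilde\omega$ gives $I_{l'}=\int\phi_{l'}(u)\Theta(u)\,du$, where
$$\Theta(u)=\frac{1\{|u-\omega|\le3\Delta\}}{|d(u)|}\;\pi\!\left(\omega+\frac{(u-\omega)\{1-\tilde\gamma(u)\}}{d(u)}\right).$$

The function $\Theta$ vanishes for $|u-\omega|\ge2\Delta$, so it is smooth. By (C.2), $|d'|\lesssim1$ and $|d''|\lesssim1/\varepsilon\lesssim1/\Delta$. It follows that $|\Theta''|\lesssim\Delta^{-3}$.

Each $\phi_{l'}$ is the second derivative of a function of size $O(\lambda^2)$ supported in its cell. Two integrations by parts give $|I_{l'}|\lesssim(\lambda/\Delta)^3$. Only $O(\Delta/\lambda)$ cells meet the support of $\Theta$, and (C.9) follows. The same bound holds with the two draws interchanged.

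### Step 5: Averaging over the signs

Condition on both paths, and define
$$\Gamma_{ll'}=2n'a^2\langle S_l,\tilde S_{l'}\rangle,\qquad\Lambda=M\int_{\mathcal I}\min\{1,\lambda^2/\Delta(\omega)^2\}\,d\omega .$$
By (C.9), the absolute row and column sums of $\Gamma$ are $O(na^2\lambda)$, and $\sum|\Gamma_{ll'}|\lesssim na^2\Lambda/M$. Using (C.1), we obtain
$$\|\Gamma\|_{\rm op}=o(1),\qquad\sum\Gamma_{ll'}^2\lesssim\varrho\sum|\Gamma_{ll'}|\lesssim\kappa^2\Lambda .$$

Write $\sum\Gamma_{ll'}\sigma_l\tilde\sigma_{l'}=\Sigma_0+\Sigma_1$, where $\Sigma_0$ is the diagonal part. By (C.5) and Hoeffding's lemma, $Ee^{2\Sigma_0}\le e^{C\kappa^2\Lambda}$.

For $\Sigma_1$ we use the decoupling argument found in Rudelson and Vershynin (2013). For a uniformly random set $P$ of indices,
$$\Sigma_1=4E_P\sum_{l\in P,\,l'\notin P}\Gamma_{ll'}\sigma_l\tilde\sigma_{l'}.$$
Given $P$, all the signs in this sum are independent and symmetric. Since $\cosh u\le e^{u^2/2}$, replacing each of the two groups in turn by standard normal variables can only increase the exponential moment.

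Let $\mu_i$ be the singular values of the submatrix indexed by $P\times P^c$. Jensen's inequality then gives
$$Ee^{2\Sigma_1}\le E_P\prod_i(1-64\mu_i^2)^{-1/2}\le\exp\Big(64\sum\Gamma_{ll'}^2\Big).$$
By the Cauchy–Schwarz inequality,
$$E\Big[\exp\Big(\sum\Gamma_{ll'}\sigma_l\tilde\sigma_{l'}\Big)\,\Big|\,\gamma,\tilde\gamma\Big]\le e^{C\kappa^2\Lambda}. \tag{C.10}$$

### Step 6: The overlap has an exponential moment

Put $\Xi=(\gamma-\tilde\gamma)/\varepsilon$ and $G_M(u)=\min\{M,1/(Mu^2)\}$. Then
$$\Lambda=\int_{\mathcal I}G_M(\Xi(\omega))\,d\omega,\qquad\int_{\mathbb R}G_M=4.$$

Take points $\omega_1<\dots<\omega_m$ in $\mathcal I$, and let $u=\omega_m-\omega_{m-1}$, with $\omega_0=0$. Suppose that $u>2^{1-J}$, and let $j$ be the smallest level $j\ge j_0$ with $2^{1-j}<u$. Then $2^j\lesssim1/u$. Some bump of level $j$ equals one at $\omega_m$ and vanishes at $\omega_1,\dots,\omega_{m-1}$.

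Condition on all coefficients of both paths except the coefficient of this bump in $\gamma$. The earlier values of $\Xi$ are then fixed, while $\Xi(\omega_m)$ has density at most $2^{jH}/(2\kappa)$. If instead $u\le2^{1-J}$, use $G_M\le M$. In either case,
$$E\prod_{i\le m}G_M(\Xi(\omega_i))\le\big(C\kappa^{-1}u^{-H}+M1\{u\le2^{1-J}\}\big)\,E\prod_{i<m}G_M(\Xi(\omega_i)).$$

The factor in parentheses has integral $O(1/\kappa)$ over $u\in[0,1]$, because $H<1$ and $2^J\asymp M$. Iterating and integrating over ordered points, as in the lemma of Khas'minskii (1959), yields $E\Lambda^m\le m!\,(C/\kappa)^m$. For small $\kappa$, therefore,
$$Ee^{C\kappa^2\Lambda}\le(1-C'\kappa)^{-1}. \tag{C.11}$$

### Step 7: Conclusion

Combine (C.6)–(C.8), (C.10) and (C.11) by the Cauchy–Schwarz inequality. The result is $\chi^2\le C\kappa+o(1)$. For small $\kappa$, the two mixtures are thus within $1/4$ of each other in total variation.

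By (C.4), their values of $\theta$ are separated by $c\kappa\lambda^{s+t}$. Every estimator therefore errs by at least half this amount, with probability at least $3/8-o(1)$, under some law in the model.

This proves Theorem 3(1) and completes the proofs of Theorem 2 and of the first two parts of Corollary 1. The third part follows by applying the lower bound to the midpoint of the interval. ∎

*Proof of Remark 1.* Let $h=n^{-1/(2s+1)}$. Let $\phi_0$ be smooth, even and compactly supported, with $\int\phi_0=0$ and $\phi_0(0)=1$. Compare the null law with the law under which $R$ has density $1+\kappa h^s\phi_0((r-\alpha)/h)$. The $\alpha$-quantile is unchanged, and $G_0(\alpha)$ is multiplied by $1+\kappa h^s$. The $\chi^2$-divergence between the two samples is $O(\kappa^2)$. ∎

## References

Alejo, J., Galvao, A. F., Martinez-Iriarte, J., and Montes-Rojas, G. (2025), "Unconditional Quantile Partial Effects via Conditional Quantile Regression," *Journal of Econometrics*; arXiv:2301.07241.

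Arias-Castro, E., Candès, E. J., Helgason, H., and Zeitouni, O. (2008), "Searching for a Trail of Evidence in a Maze," *Annals of Statistics*, 36, 1726–1757.

Benjamini, I., Pemantle, R., and Peres, Y. (1998), "Unpredictable Paths and Percolation," *Annals of Probability*, 26, 1198–1211.

Bickel, P. J., and Ritov, Y. (1988), "Estimating Integrated Squared Density Derivatives: Sharp Best Order of Convergence Estimates," *Sankhyā A*, 50, 381–393.

Chernozhukov, V., Fernández-Val, I., and Melly, B. (2013), "Inference on Counterfactual Distributions," *Econometrica*, 81, 2205–2268.

Escanciano, J. C., and Goh, C. (2019), "Quantile-Regression Inference With Adaptive Control of Size," *Journal of the American Statistical Association*, 114, 1382–1393.

Escanciano, J. C., and Jacho-Chávez, D. T. (2012), "$\sqrt n$-Uniformly Consistent Density Estimation in Nonparametric Regression Models," *Journal of Econometrics*, 167, 305–316.

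Frees, E. W. (1994), "Estimating Densities of Functions of Observations," *Journal of the American Statistical Association*, 89, 517–525.

Häggström, O., and Mossel, E. (1998), "Nearest-Neighbor Walks With Low Predictability Profile and Percolation in $2+\epsilon$ Dimensions," *Annals of Probability*, 26, 1212–1231.

Hendricks, W., and Koenker, R. (1992), "Hierarchical Spline Models for Conditional Quantiles and the Demand for Electricity," *Journal of the American Statistical Association*, 87, 58–68.

Kato, R., and Sasaki, Y. (2026), "Root-$n$ Asymptotically Normal Estimation of Unconditional Quantile Partial Effects," arXiv:2612.00350.

Khas'minskii, R. Z. (1959), "On Positive Solutions of the Equation $\mathfrak Au+Vu=0$," *Theory of Probability and Its Applications*, 4, 309–318.

Koenker, R., and Bassett, G. (1978), "Regression Quantiles," *Econometrica*, 46, 33–50.

Machado, J. A. F., and Mata, J. (2005), "Counterfactual Decomposition of Changes in Wage Distributions Using Quantile Regression," *Journal of Applied Econometrics*, 20, 445–465.

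Powell, J. L. (1991), "Estimation of Monotonic Regression Models Under Quantile Restrictions," in *Nonparametric and Semiparametric Methods in Econometrics and Statistics*, Cambridge University Press.

Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009), "Semiparametric Minimax Rates," *Electronic Journal of Statistics*, 3, 1305–1321.

Rudelson, M., and Vershynin, R. (2013), "Hanson–Wright Inequality and Sub-Gaussian Concentration," *Electronic Communications in Probability*, 18, no. 82.

Schick, A., and Wefelmeyer, W. (2013), "Uniform Convergence of Convolution Estimators for the Response Density in Nonparametric Regression," *Bernoulli*, 19, 2250–2276.

van der Vaart, A. W., and Wellner, J. A. (1996), *Weak Convergence and Empirical Processes*, Springer.
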